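# Static and dynamic AND/OR search spaces for strictly positive pairwise models

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper compares dynamic and static variable ordering on strictly positive pairwise graphical models, such as Ising and Potts models, with arbitrary graphs and domain size at most $k$. If such a model is represented exactly by an AND/OR graph of size $S$ with dynamic ordering and arbitrary merging of nodes, then its minimal AND/OR graph along some fixed pseudo tree has size $S^{O(k)}$. A suitable pseudo tree can be read off the solution subtree of one random assignment. We prove the same for the more succinct deterministic decomposable circuits: a circuit of size $S$ can be replaced by one of size $S^{O(k)}$ that follows a single tree. For fixed $k$, the optimal circuit size is determined, up to a polynomial, by the branch-width of a submodular function of the couplings. Both simulations fail if zeros or ternary functions are allowed, and their exponent must grow at least like $\log k$.

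*Keywords:* AND/OR search; Dynamic variable ordering; Markov networks; Knowledge compilation; Branch-width

## 1. Introduction

Search algorithms for graphical models gain efficiency from two sources. They decompose a conditioned problem into independent parts, and they merge parts that they have already met. Dechter and Mateescu [1] captured both in the minimal AND/OR search graph, which is defined relative to a fixed pseudo tree. They also described AND/OR spaces in which the next variable depends on the values assigned so far, and left their study open [1, Section 5.5].

In general, this freedom yields more than polynomial savings [3,4]. The reason given in [1] is that an assignment can make arcs of the primal graph inactive. That cannot happen in a strictly positive pairwise model, where an arc between two unassigned variables is unaffected by the other variables. A second reason remains, however. Different assignments may exert the same total influence on the unassigned variables, so that their nodes merge. In dense models this can make the minimal graph exponentially smaller than the treewidth bound. A dynamic ordering could try to steer each assignment towards a cut at which it merges with many others. We ask how much it can gain by doing so.

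In this paper we show that, for bounded domains, the gain is at most polynomial. The results concern strictly positive pairwise models with domain size at most $k$, and exact representations of the whole model.

1. A dynamic AND/OR graph of size $S$ yields a static one of size $S^{O(k)}$ (Theorem 9).
2. Allowing OR nodes to branch on arbitrary mutually exclusive conditions can save an exponential factor (Example 11). Even then one fixed decomposition tree suffices: a deterministic circuit of size $S$ yields a structured one of size $S^{O(k)}$ (Theorem 14 and Corollary 15).
3. Neither positivity nor pairwise interaction can be dropped, and the exponent cannot be $o(\log k)$ (Theorem 16).

The closest simulations we know require bounded degree, where treewidth governs both the static and the dynamic size [7]. Here the graph is unrestricted, and treewidth gives no lower bound.

Section 2 fixes notation, and Section 3 presents two tools. Sections 4 and 5 treat AND/OR graphs and circuits, and Section 6 shows the limits of the results. Section 7 discusses earlier work and Section 8 concludes. Proofs are collected in the appendix.

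## 2. Preliminaries

*Notations.* The variables are $V=\{X_1,\dots,X_n\}$, with $n\ge2$. The domain of $X_i$ is $\{0,\dots,k_i-1\}$, with $2\le k_i\le k$. For $C\subseteq V$ we write $\bar C=V\setminus C$. Logarithms are natural, and random assignments are uniform.

**Definition 1** *(positive pairwise model).* A *positive pairwise model* is a function
$$F(x)=\prod_i f_i(x_i)\prod_{i<j}f_{ij}(x_i,x_j)$$
in which all factors are strictly positive.

Encode an assignment $x$ by the 0/1 vector $\hat x$ whose coordinate $(i,a)$, for $1\le a<k_i$, equals 1 iff $x_i\ge a$. Let $\mathbb R^C$ be the subspace of vectors supported on the coordinates of variables in $C$. Assignments to $C$ are encoded in $\mathbb R^C$. Their encodings include $0$ and span $\mathbb R^C$.

Every function of one variable is affine in its encoding. Hence
$$\log F(x)=q_0+q(\hat x),\qquad q(u)=h\cdot u+\tfrac12J(u,u),$$
where $J$ is a symmetric bilinear form that vanishes within each variable. We take the model in this *normal form*, with factors $\exp q(\hat x_i)$ and $\exp J(\hat x_i,\hat x_j)$. Its primal graph joins $X_i$ and $X_j$ iff their block of $J$ is nonzero. Passing to the normal form can only delete arcs. A *pseudo tree* is a rooted tree on $V$ in which every arc of the primal graph joins an ancestor to a descendant.

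One observation is used repeatedly. Let $P,P'$ be sets of assignments to two disjoint sets of variables, and fix all other variables. If $F(x,y)=\alpha(x)\beta(y)$ on $P\times P'$, then taking the mixed second difference of $\log F$ gives
$$J(\hat x-\hat x',\hat y-\hat y')=0\qquad(x,x'\in P,\ y,y'\in P').\tag{1}$$

**Definition 2** *(dynamic and static AND/OR graphs).* A *dynamic AND/OR graph* is a directed acyclic graph of OR and AND nodes. Each OR node $u$ has a scope $C_u\subseteq V$ and a variable $X_i\in C_u$. For every value of $X_i$, an arc with a nonnegative weight leads from $u$ to an AND node. The children of that AND node are OR nodes whose scopes partition $C_u\setminus\{X_i\}$.

The value $g_u(x_{C_u})$ is the weight of the arc chosen by $x_i$ times the values of these children. The graph *represents* $F$ if its root has scope $V$ and value $F$. Its *size* is the number of OR nodes.

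An assignment $x$ selects a solution subtree, whose nodes it *visits*. This subtree has one OR node per variable, so it defines a rooted tree $T(x)$ on $V$. The graph is *static* if $T(x)$ does not depend on $x$.

The definition places no restriction on how weights are distributed or how nodes were merged.

**Definition 3** *(deterministic and structured circuits).* A *circuit* has leaves that are nonnegative functions of one variable, binary product gates whose children have disjoint scopes, and nonnegatively weighted sum gates whose children have equal scopes. Its *size* is the number of gates, including leaves. It is *deterministic* if, on every assignment, each sum gate has at most one nonzero child.

A *vtree* is a rooted binary tree with leaf set $V$. We identify each of its nodes with the set of leaves below it. A circuit is *structured* by a vtree if every scope is a node of the vtree and every product gate splits its scope as the vtree does.

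These are the arithmetic counterparts of d-DNNF and structured d-DNNF [5,6]. An AND/OR graph of size $S$ becomes a deterministic circuit of size $O(knS)$ by adding indicator leaves and making products binary. If the graph is static, the circuit can be taken structured.

## 3. Counting subproblems

A dynamic graph benefits when many assignments lead to the same subproblem. A static graph needs the total number of subproblems to be small. This section relates the two conditions.

**Definition 4** *(three measures of a subspace).* For a subspace $U\subseteq\mathbb R^C$:

- $N(U)$ is the number of cosets of $U$ that contain a 0/1 vector of $\mathbb R^C$;
- $\rho(U)$ is the largest probability that a coset of $U$ contains $\hat x$, for a random assignment $x$ to $C$;
- $c(U)=-\log\Pr[Z\in U]$, where $Z$ is a random integer vector of $\mathbb R^C$ with $\Pr[Z=z]$ proportional to $8^{-|z|^2}$.

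The set $C$ will be clear from the context. The third measure is useful because of the following known inequalities. For a countable subset $P$ of a Euclidean space, write $\theta(P)=\sum_{z\in P}e^{-|z|^2}$.

**Lemma 5** *(Regev and Stephens-Davidowitz [9]).* *Let $\Lambda$ be a lattice, not necessarily of full rank.*

(a) *For all $x,y$, we have $\theta(\Lambda+x)^2\,\theta(\Lambda+y)^2\le\theta(\Lambda)^2\,\theta(\Lambda+x+y)\,\theta(\Lambda+x-y)$.*

(b) *For sublattices $M,M'$ of $\Lambda$, we have $\theta(M)\,\theta(M')\le\theta(M\cap M')\,\theta(M+M')$.*

**Lemma 6** *(counting).* *Let $\gamma=4100$. For every subspace $U\subseteq\mathbb R^C$,*
$$\log N(U)\le\gamma\,c(U)\qquad\text{and}\qquad c(U)\le2k\log\frac1{\rho(U)}.$$

The published bounds of this kind that we know [10,11] are too weak for our purposes, so the appendix gives a full proof. We use the lemma as a tool and claim no priority for it. The constant has not been optimized.

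## 4. AND/OR search graphs

An assignment $x$ to $\bar C$ influences $C$ only through its *field*, the linear function $J(\hat x,\cdot)$ on $\mathbb R^C$. Two assignments have the same field iff their encodings lie in the same coset of
$$K(C)=\{u\in\mathbb R^{\bar C}: J(u,v)=0\text{ for all }v\in\mathbb R^C\}.$$

For a pseudo tree $T$, let $M_T$ be the minimal AND/OR graph of [1], obtained by unifying OR nodes that root the same subproblem.

**Proposition 7** *(minimal graph).* *Let $C_i$ be the subtree of $X_i$ in a pseudo tree $T$ of a positive pairwise model. Then $M_T$ has one OR node labeled $X_i$ for each possible field on $C_i$, so $|M_T|\le\sum_iN(K(C_i))$. It can be generated with a number of arithmetic operations polynomial in $k$ and $|M_T|$.*

**Proposition 8** *(solution subtrees).* *In a dynamic AND/OR graph representing a positive pairwise model, every $T(x)$ is a pseudo tree. A random assignment visits an OR node $u$ with probability at most $\rho(K(C_u))$.*

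**Theorem 9** *(static simulation).* *Suppose a positive pairwise model with domain size at most $k$ is represented by a dynamic AND/OR graph of size $S$. Then some assignment $x$ satisfies*
$$|M_{T(x)}|\le S^{2\gamma k}.$$
*A random assignment satisfies $|M_{T(x)}|\le(2S)^{2\gamma k}$ with probability at least $1/2$.*

Consider any ordering heuristic that depends only on the current subproblem. By the theorem, we can run it along one random assignment and then freeze the resulting pseudo tree. For fixed $k$ the loss is polynomial, with probability at least $1/2$.

If every AND node has at most one child, then $T(x)$ is a chain. So the theorem also simulates free OR graphs by ordered ones.

**Remark 10.** Suppose the entries of $J$ on the arcs of the primal graph are linearly independent over $\mathbb Q$. Then a field determines the whole context, and $1/\rho(K(C_i))$ is the number of assignments to the context of $X_i$. The proof of Theorem 9 then gives a context minimal graph of size at most $S$, so dynamic ordering gains nothing. Any gain must come from merges that contexts do not detect.

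## 5. From AND/OR graphs to deterministic circuits

Dechter and Mateescu point out that d-DNNF permits more general disjunctions than AND/OR graphs do [1, Section 7.6.1]. The difference persists in our class of models.

**Example 11.** On Boolean variables $x_1,\dots,x_r,y_1,\dots,y_r$, with $r\ge3$, let
$$\log F=\Big(\sum_i2^{-i}x_i\Big)\Big(\sum_jy_j\Big)+\Big(\sum_ix_i\Big)\Big(\sum_j2^{-j}y_j\Big).$$
Once $\sum x_i$ and $\sum y_j$ are fixed, $F$ is a product of unary functions. Branching on these two sums, and checking them with counters, gives a deterministic circuit of size $O(r^4)$.

The primal graph is complete bipartite, so every pseudo tree begins with a chain of $r-2$ variables followed by a single subtree. That subtree contains two variables from each side. The field on them determines all $r-2$ assigned values. By Proposition 8, every dynamic AND/OR graph has size at least $2^{r-2}$.

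Theorem 9 therefore does not settle the case of circuits. In the example, each side of the cut reveals a little about itself, and neither side reveals its whole field. We formalize this next.

**Definition 12** *(interface).* An *interface* of $C\subseteq V$ is a pair of subspaces $U\subseteq\mathbb R^C$ and $W\subseteq\mathbb R^{\bar C}$ with $J(U,W)=0$. Its *cost* is $c(U)+c(W)$. Let $\kappa(C)$ be the infimum of these costs. The *width* of a vtree is the maximum of $\kappa$ over its nodes. The *branch-width* $b$ of $\kappa$ is the minimum width of a vtree.

A small circuit supplies a cheap interface for each cut of some vtree. These interfaces come from different gates, and we need them to fit together. The next proposition shows that this can be arranged at no cost, for all cuts at once.

**Proposition 13** *(compatible interfaces).* *The function $\kappa$ is symmetric and submodular. Every $C\subseteq V$ has an interface $(U_C,W_C)$ of cost $\kappa(C)$, chosen so that whenever $C$ is the disjoint union of $A$ and $B$,*
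$$U_A+U_B\subseteq U_C,\qquad W_C+U_B\subseteq W_A,\qquad W_C+U_A\subseteq W_B.\tag{2}$$

**Theorem 14** *(size of deterministic circuits).* *Let $F$ be a positive pairwise model with domain size at most $k$.*

(a) *Every deterministic circuit for $F$ has size at least $e^{b/(2k)}$.*

(b) *For every vtree of width $w$, there is a deterministic circuit for $F$, structured by that vtree, of size at most $3n\,e^{3\gamma w}$.*

Applying (b) with $w=b$, and noting that every circuit for $F$ has at least $n$ leaves, we get:

**Corollary 15** *(structured simulation).* *If such a model has a deterministic circuit of size $S$, then it has a structured deterministic circuit of size at most $3nS^{6\gamma k}=S^{O(k)}$.*

## 6. Limits of the simulations

**Theorem 16.** *There are families of models on $n$ variables with the following properties. Each lower bound holds both for static AND/OR graphs and for structured circuits.*

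(a) *Boolean, strictly positive, with functions of at most three variables: the dynamic AND/OR size is $O(n)$, and the lower bound is $2^{\Omega(n)}$.*

(b) *Boolean and pairwise, with zeros: the dynamic AND/OR size is $O(n)$, and the lower bound is $2^{\Omega(n)}$.*

(c) *Strictly positive and pairwise, with $k=n$: the dynamic AND/OR size is $2^{O(k)}$, and the lower bound is $2^{\Omega(k\log k)}$.*

Parts (a) and (b) use the familiar device of selector variables [4]. Part (c) shows that the exponent in Theorem 9 and Corollary 15 cannot be replaced by $o(\log k)$.

## 7. The simulations and other schemes

### 7.1. Relationship with dynamic search and decision diagrams

Bacchus, Dalmao and Pitassi [3] gave problems on which dynamic ordering is superpolynomially faster than variable elimination, recursive conditioning and join trees under every static ordering. Free and ordered binary decision diagrams are exponentially separated [4]. Theorem 9 identifies a broad class in which the separation between dynamic and static AND/OR graphs disappears. The static graph it produces is essentially the canonical weighted diagram of Mateescu, Dechter and Marinescu [2].

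### 7.2. Relationship with structured compilation

Structured decomposability was introduced by Pipatsrisawat and Darwiche [5]. In general it has a superpolynomial cost; see [17] for a recent treatment of probabilistic circuits. Recent restructuring algorithms, such as [16], start from a representation that already has a vtree.

Amarilli, Capelli, Monet and Senellart [7] proved that monotone CNFs of bounded degree and arity need decomposable circuits of size exponential in their treewidth. Structure therefore costs only a polynomial for those formulas. Associating a rectangle with each gate and bounding its density is standard in such proofs [7,8], and we do the same. Corollary 15 needs two further steps: passing from one dense rectangle to a small partition of all assignments, and making these partitions agree along the tree.

The function $\kappa$ plays the role that cut-rank plays for rank-width [14]. Counting fields resembles counting neighborhoods in Boolean-width [15]. Choosing smallest minimizers, as in Proposition 13, is a standard form of submodular uncrossing.

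### 7.3. Relationship with subset sums

For $k=2$, Lemma 6 compares the number of subset sums of $m$ weights with the probability of the most likely sum. Nederlof, Pawlewicz, Swennenhuis and Węgrzycki [11] studied this comparison for bin packing. Jain, Sah and Sawhney [10] proved that probability at least $e^{-\varepsilon m}$ implies at most $e^{O(\sqrt\varepsilon m)}$ sums, for $\varepsilon\ge m^{-2}$. They conjectured a bound $e^{2\varepsilon m}$. We need the linear dependence on $\varepsilon$, but not the constant. Our proof combines Lemma 5 with Fourier estimates in the style of Halász [12] and repeated halving as used in discrepancy theory [13].

## 8. Conclusions

For strictly positive pairwise models with bounded domains, one fixed decomposition is polynomially as good as a decomposition that adapts to the assignment. This holds for AND/OR graphs and for deterministic circuits, although the two classes are exponentially separated from each other.

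The exponents we prove are large, and their true dependence on $k$ lies somewhere between $\log k$ and $k$. The results concern exact representations of the whole model. They do not cover the pruned spaces explored by branch-and-bound, and the simulation does not cover nondeterministic circuits.

## Appendix A. Proofs

**Proof of Lemma 5.** We include the argument of [9] for completeness.

(a) For each coset $\Lambda'$ of $2\Lambda$ in $\Lambda$, put $h_{\Lambda'}(x)=\sum_{z\in\Lambda'}e^{-|x+z|^2/2}$. The map $(z,z')\mapsto(z+z',z-z')$ is a bijection from $\Lambda^2$ onto the pairs that are congruent modulo $2\Lambda$. The parallelogram law then gives
$$\theta(\Lambda+x)\,\theta(\Lambda+y)=\sum_{\Lambda'}h_{\Lambda'}(x+y)\,h_{\Lambda'}(x-y).$$
Taking $y=0$ gives $\sum_{\Lambda'}h_{\Lambda'}(x)^2=\theta(\Lambda+x)\theta(\Lambda)$. The claim follows by Cauchy–Schwarz.

(b) Put $f_L(x)=\theta(L+x)/\theta(L)$. By (a) and the arithmetic–geometric mean inequality,
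$$f_L(x+y)+f_L(x-y)\ge2f_L(x)f_L(y).$$
For $L\subseteq L'$, summing over $y\in L'/L$ gives $f_{L'}(x)\ge f_L(x)$. Hence
$$\frac{\theta(M+M')}{\theta(M')}=\sum_{x\in M/(M\cap M')}f_{M'}(x)\ \ge\sum_{x\in M/(M\cap M')}f_{M\cap M'}(x)=\frac{\theta(M)}{\theta(M\cap M')}.\qquad\square$$

**Proof of Lemma 6.** Identify $\mathbb R^C$ with $\mathbb R^m$. The group $\Gamma=\mathbb Z^m/(U\cap\mathbb Z^m)$ is finitely generated and torsion-free, so we identify it with some $\mathbb Z^r$. Let $w_1,\dots,w_m\in\Gamma$ be the images of the unit vectors. Then $N(U)$ is the number of subset sums of the $w_i$.

For $\omega$ uniform on $(\mathbb R/2\pi\mathbb Z)^r$, define
$$Q(\omega)=\sum_i(1-\cos\langle\omega,w_i\rangle),\qquad \ell(s)=-\log\mathbb E\,e^{-sQ}.$$
The function $\ell$ is nonnegative and nondecreasing on $s\ge0$. By Jensen's inequality, $\ell(as)\le a\ell(s)$ for $a\ge1$.

For $0<t\le1/8$, a *$t$-Gaussian* is an integer variable $Z$ with $\Pr[Z=z]$ proportional to $t^{z^2}$. Its characteristic function $\varphi_t$ satisfies
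$$t(1-\cos\alpha)\le-\log\varphi_t(\alpha)\le3t(1-\cos\alpha).\tag{3}$$
The lower bound follows from $\Pr[|Z|=1]\ge t$. For the upper bound, $\mathbb EZ^2\le2t$ and $1-\cos z\alpha\le z^2(1-\cos\alpha)$ give $1-\varphi_t(\alpha)\le2t(1-\cos\alpha)\le1/2$. Now use $-\log(1-u)\le3u/2$ on $[0,1/2]$.

A *Gaussian sum* is $Y=\sum_sZ_su_s$, where $u_s\in\Gamma$ and the $Z_s$ are independent $t_s$-Gaussians. Put $L(Y)=-\log\Pr[Y=0]$. Fourier inversion gives
$$\Pr[Y=v]=\mathbb E\big[\Phi(\omega)\cos\langle\omega,v\rangle\big],\qquad\Phi(\omega)=\prod_s\varphi_{t_s}(\langle\omega,u_s\rangle)>0.\tag{4}$$
In particular, $\ell(1/8)\le c(U)\le\ell(3/8)$.

*Step 1: the second inequality.* Fix a variable with $k'\le k$ values. Let $z_a$ be the value of the character $\omega$ on the encoding of value $a$, and let $\psi$ be the mean of the $z_a$. Let $Q'$ be the part of $Q$ that belongs to this variable. Then
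$$2Q'=\sum_{a=1}^{k'-1}|z_a-z_{a-1}|^2\le4\sum_{a=0}^{k'-1}|z_a-\psi|^2=4k'(1-|\psi|^2).$$
So $|\psi|\le e^{-(1-|\psi|^2)/2}\le e^{-Q'/(4k)}$. Multiplying over the variables and inverting gives $\rho(U)\le\mathbb E\,e^{-Q/(4k)}$. Therefore
$$c(U)\le\ell(3/8)\le\tfrac{3k}2\,\ell\big(\tfrac1{4k}\big)\le2k\log\frac1{\rho(U)}.$$

*Step 2: properties of a Gaussian sum.* Suppose the $u_s$ generate $\Gamma$, and put
$$d(v)=-\log\big(\Pr[Y=v]/\Pr[Y=0]\big).$$
By (4), $d$ is even and nonnegative. Let $\Lambda$ be the lattice of integer relations among the $u_s$, with norm $|z|^2=\sum_sz_s^2\log(1/t_s)$. If $v=\sum_sa_su_s$ with $a$ integral, then $e^{-d(v)}=\theta(\Lambda+a)/\theta(\Lambda)$. Pairing $z$ with $-z$ in $\Lambda$ gives
$$d(v)\le|a|^2.\tag{5}$$

Lemma 5(a) says that $d(v+v')+d(v-v')\le2d(v)+2d(v')$. By induction, for independent uniform signs,
$$\mathbb E\,d\Big(\sum_i\pm v_i\Big)\le\sum_id(v_i).\tag{6}$$
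The same inequality shows that $g(j)=d(v+jv')-j^2d(v')$ is concave on $\mathbb Z$. Thus $4g(0)\ge3g(1)+g(-3)\ge3g(1)-9d(v')$, which rearranges to
$$d(v+v')\le\tfrac43d(v)+4d(v').\tag{7}$$

Let $\pi$ be the probability measure on the torus with density $\Phi/\mathbb E\Phi$. By (4), (3) and Jensen's inequality,
$$\sum_st_s\big(1-e^{-d(u_s)}\big)=\sum_st_s\,\mathbb E_\pi\big[1-\cos\langle\omega,u_s\rangle\big]\le\mathbb E_\pi[-\log\Phi]\le\log\mathbb E_\pi[1/\Phi]=L(Y).$$
By (5), $0\le d(u_s)\le\log(1/t_s)$. Concavity gives $1-e^{-d(u_s)}\ge(1-t_s)\,d(u_s)/\log(1/t_s)$. Hence
$$\sum_s\frac{t_s\,d(u_s)}{\log(1/t_s)}\le\tfrac87L(Y).\tag{8}$$

*Step 3: a sum over many scales.* Put $t_j=\frac18(\frac34)^j$ for $j\in\mathbb Z$. For $0\le j\le p$, let $Y_j=\sum_iZ_{ij}2^jw_i$, with independent $t_j$-Gaussians $Z_{ij}$. Let $Y=Y_0+\dots+Y_p$. We claim that $L(Y)\le51c(U)$ for every $p$.

For $j<p$, apply Lemma 5(b) to the relations supported on levels $\{j,j+1\}$ and those supported on levels $\{j+1,\dots,p\}$. Their intersection consists of the relations on level $j+1$. Their sum consists of relations on levels $j,\dots,p$. The normalizing constants cancel, and we get
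$$L(Y_j+\dots+Y_p)-L(Y_{j+1}+\dots+Y_p)\le L(Y_j+Y_{j+1})-L(Y_{j+1}).$$

Since $\Gamma$ is torsion-free, dividing a sum by a common power of 2 does not change $L$. Using (3) and $1-\cos2\alpha\le4(1-\cos\alpha)$,
$$L(Y_j+Y_{j+1})\le\ell(3t_j+12t_{j+1})=\ell(16t_{j+1})\le\ell(t_{j-9}).$$
In the same way, $L(Y_{j+1})\ge\ell(t_{j+1})$ and $L(Y_p)\le\ell(3t_p)\le\ell(t_{p-9})$. Summing over $j$,
$$L(Y)\le\sum_{j=0}^p\ell(t_{j-9})-\sum_{j=1}^p\ell(t_j)\le\sum_{j=-9}^0\ell(t_j)\le\sum_{j=0}^9\big(\tfrac43\big)^j\ell(1/8)\le51c(U).$$

*Step 4: every subset sum is a likely value of $Y$.* Fix $I_0\subseteq\{1,\dots,m\}$. Obtain $I_{j+1}$ from $I_j$ by keeping each element independently with probability $1/2$. Put $v_j=2^j\sum_{i\in I_j}w_i$.

Given $I_j$, the difference $v_j-v_{j+1}$ is a uniformly signed sum of the elements $2^jw_i$ with $i\in I_j$. By (6) and (5),
$$\mathbb E\,d(v_j-v_{j+1})\le2^{-j}\sum_id(2^jw_i),\qquad\mathbb E\,d(v_p)\le2^{-p}m\log(1/t_p).$$
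Iterating (7) and taking expectations gives
$$d(v_0)\le4\sum_{j<p}\big(\tfrac23\big)^j\sum_id(2^jw_i)+\eta_p,\qquad\eta_p=\big(\tfrac23\big)^pm\log(1/t_p).$$
For $j\ge0$,
$$\big(\tfrac23\big)^j\,\frac{\log(1/t_j)}{t_j}=8\big(\tfrac89\big)^j\big(\log8+j\log\tfrac43\big)\le17,$$
the maximum being at $j=1$. So (8) gives $d(v_0)\le78L(Y)+\eta_p$.

Each subset sum is therefore taken by $Y$ with probability at least $e^{-79L(Y)-\eta_p}$. It follows that $\log N(U)\le79\cdot51\,c(U)+\eta_p$. Since $\eta_p\to0$ as $p\to\infty$, the first inequality holds. $\square$

**Proof of Proposition 7.** Outside $C_i$, only ancestors of $X_i$ have neighbors in $C_i$. Given an assignment $x$ to these ancestors, the subproblem at $X_i$ is
$$y\mapsto\exp\big(q(\hat y)+J(\hat x,\hat y)\big).$$
The encodings $\hat y$ span $\mathbb R^{C_i}$, so two subproblems are equal iff their fields are equal.

The arc for $X_i=a$ has weight $\exp(q(\hat a)+J(\hat x,\hat a))$. Its children have the fields $J(\hat x+\hat a,\cdot)$, restricted to their subtrees. Both are determined by $a$ and the current field. A top-down traversal that caches fields therefore generates $M_T$, with the constant $e^{q_0}$ placed at the root. $\square$

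**Proof of Proposition 8.** Two variables that are incomparable in $T(x)$ lie in the scopes of different children $u',u''$ of a visited AND node. Fix $x$ outside $C_{u'}\cup C_{u''}$. Then $F$ is a constant times $g_{u'}g_{u''}$. By (1), $J$ vanishes between the two scopes. So $T(x)$ is a pseudo tree.

A path from the root to $u$ tests no variable of $C_u$. Hence the assignments visiting $u$ are exactly those whose restriction to $\bar C_u$ lies in some set $P$. On these assignments, $F(x,y)=\alpha(x)g_u(y)$, where $x\in P$ and $y$ is arbitrary. By (1), the encodings of $P$ lie in a single coset of $K(C_u)$. $\square$

**Proof of Theorem 9.** Define
$$R(x)=\sum_{u\text{ visited by }x}\frac1{\rho(K(C_u))},$$
where $u$ ranges over OR nodes. By Proposition 8, each node contributes at most 1 to the expectation, so $\mathbb ER\le S$.

The scopes in this sum are the subtrees of the pseudo tree $T(x)$. Proposition 7 and Lemma 6 give
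$$|M_{T(x)}|\le\sum_{u\text{ visited by }x}\rho(K(C_u))^{-2\gamma k}\le R(x)^{2\gamma k}.$$
Some $x$ has $R(x)\le S$. By Markov's inequality, $R(x)\le2S$ with probability at least $1/2$. $\square$

**Proof of Proposition 13.** For a subspace $U$, let $\lambda(U)=\log\sum8^{-|z|^2}$, summed over the integer vectors $z\in U$. The cost of an interface $(U,W)$ equals $\lambda(\mathbb R^V)-\lambda(U)-\lambda(W)$. By Lemma 5(b),
$$\lambda(U)+\lambda(U')\le\lambda(U\cap U')+\lambda(U+U').\tag{9}$$

*The infimum is attained.* Take interfaces $(U_j,W_j)$ of $C$ whose costs tend to $\kappa(C)$. Pass to a subsequence along which the membership of each integer vector in $U_j$, and in $W_j$, is eventually constant. Let $U$ be the span of the integer vectors that eventually lie in $U_j$, and define $W$ likewise. Then $(U,W)$ is an interface. By dominated convergence its cost is at most $\kappa(C)$. Call such an interface *optimal*.

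*Uncrossing.* Symmetry of $\kappa$ follows by exchanging $U$ and $W$. Let $(U,W)$ and $(U',W')$ be optimal for $C$ and $C'$. Then
$$(U\cap U',\,W+W')\qquad\text{and}\qquad(U+U',\,W\cap W')$$
are interfaces of $C\cap C'$ and $C\cup C'$, respectively. By (9), their total cost is at most $\kappa(C)+\kappa(C')$. This proves submodularity. When $C\subseteq C'$, it also shows that $(U\cap U',W+W')$ is optimal for $C$.

*The choice.* Among the optimal interfaces of $C$, choose one whose first component $U_C$ has least dimension. Enlarge its second component to
$$W_C=\{w\in\mathbb R^{\bar C}:J(U_C,w)=0\},$$
which preserves optimality. By uncrossing and minimality,
$$U_C\subseteq U'\quad\text{whenever }(U',W')\text{ is optimal for a superset of }C.\tag{10}$$

Now let $C$ be the disjoint union of $A$ and $B$. By (10), $U_A,U_B\subseteq U_C$. The space $W_C$ lies in $\mathbb R^{\bar A}$ and is $J$-orthogonal to $U_C\supseteq U_A$, so $W_C\subseteq W_A$. The pair $(W_A,U_A)$ is optimal for $\bar A\supseteq B$, so (10) gives $U_B\subseteq W_A$. Exchanging $A$ and $B$ completes (2). $\square$

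**Proof of Theorem 14.** (a) Consider a deterministic circuit of size $S$. Since $F(x)>0$, each assignment $x$ has a unique *parse tree*. It contains both children of each product gate reached, and the nonzero child of each sum gate reached. The scopes in the parse tree form a vtree.

Let $g$ be a gate with scope $C$ in the parse tree of $(x,y)$, where $x$ assigns $\bar C$ and $y$ assigns $C$. Take any $y'$ with $g(y')>0$, and replace the subtree below $g$ by the parse tree of $g$ on $y'$. Every gate of the resulting tree is positive on $(x,y')$. By determinism, it is the parse tree of $(x,y')$.

Hence the assignments whose parse trees contain $g$ form a product $P\times P'$, where $P'$ is the support of $g$. On this product, $F(x,y)=\alpha(x)g(y)$. Let $W$ and $U$ be spanned by the differences of encodings in $P$ and $P'$, respectively. By (1), $(U,W)$ is an interface of $C$. By Lemma 6, a random parse tree contains $g$ with probability at most
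$$\rho(U)\rho(W)\le e^{-(c(U)+c(W))/(2k)}\le e^{-\kappa(C)/(2k)}.$$

Every parse tree contains a gate whose scope has $\kappa\ge b$. A union bound over these gates gives $1\le Se^{-b/(2k)}$.

(b) For each node $C$ of the vtree, consider the cosets $\sigma$ of $U_C$ and $\tau$ of $W_C$ that contain encodings of assignments to $C$ and to $\bar C$, respectively. Fix a vector $z_\tau\in\tau$. We build a gate for each function
$$g_{C,\sigma,\tau}(y)=\mathbf 1[\hat y\in\sigma]\,\exp\big(q(\hat y)+J(\hat y,z_\tau)\big).$$
When $C$ is a single variable, this gate is a leaf. At the root, optimality forces $U_V=\mathbb R^V$ and $W_V=0$. So there is one gate at the root, and it computes $e^{-q_0}F$.

Let $C$ have children $A$ and $B$. By (2), the assignments with encodings in $\sigma$ are partitioned by the pairs $(\sigma_A,\sigma_B)$ with $\sigma_A+\sigma_B\subseteq\sigma$. For each such pair, (2) also shows that $\sigma_B+\tau$ lies in one coset $\tau_A$ of $W_A$, and that $\sigma_A+\tau$ lies in one coset $\tau_B$ of $W_B$. Both cosets contain encodings of assignments.

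Take encodings $u\in\sigma_A$ and $v\in\sigma_B$. The logarithm of
$$g_{C,\sigma,\tau}\big/\big(g_{A,\sigma_A,\tau_A}\,g_{B,\sigma_B,\tau_B}\big)$$
at the corresponding assignment can be written in two ways:
$$J(u,\,v+z_\tau-z_{\tau_A})+J(v,\,z_\tau-z_{\tau_B})\;=\;J(v,\,u+z_\tau-z_{\tau_B})+J(u,\,z_\tau-z_{\tau_A}).$$
Since $v+z_\tau-z_{\tau_A}\in W_A$, the left side is unchanged when $u$ moves within $\sigma_A$. Likewise, the right side is unchanged when $v$ moves within $\sigma_B$. The ratio is therefore a positive constant for the pair $(\sigma_A,\sigma_B)$.

Thus $g_{C,\sigma,\tau}$ is a weighted sum of the products $g_{A,\sigma_A,\tau_A}\,g_{B,\sigma_B,\tau_B}$. These products have disjoint supports, so the circuit is deterministic. It is structured by construction. Multiplying the root weights by $e^{q_0}$ makes it compute $F$.

By Lemma 6, each of the $2n-1$ nodes has at most $N(U_C)N(W_C)\le e^{\gamma w}$ gates $g_{C,\sigma,\tau}$. Each of the $n-1$ internal nodes has at most $N(U_A)N(U_B)N(W_C)\le e^{3\gamma w}$ product gates. The total is at most $3ne^{3\gamma w}$. $\square$

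**Proof of Theorem 16.** Let $C$ be a node of the vtree of a structured circuit for $F$. By induction on gates, $F=\sum_g\alpha_g(x_{\bar C})\,g(x_C)$, where $g$ ranges over the gates with scope $C$. So the circuit size is at least the rank of $F$, viewed as a matrix across $(C,\bar C)$.

For any specified set of at least two variables, some vtree node contains between one third and two thirds of them. It therefore suffices to bound the rank across every such balanced cut. The bounds transfer to static AND/OR graphs with a loss of $O(kn)$.

For (a) and (b), let $H$ be a cubic bipartite expander on $r$ vertices [18]. Split its edges into perfect matchings $E_1,E_2,E_3$. Every balanced cut of its vertices is crossed by $\Omega(r)$ edges of one of these matchings.

(a) Use Boolean variables $x_v$ for the vertices, and a Boolean selector $z$. An edge $uv$ contributes the factor $2^{(1-z)x_ux_v}$ if it is in $E_1\cup E_2$, and $2^{zx_ux_v}$ if it is in $E_3$. After branching on $z$, the active graph consists of disjoint cycles or disjoint edges. This gives dynamic size $O(r)$.

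Take a cut that is balanced on the $x_v$, and $\Omega(r)$ crossing edges from one $E_j$. Since $H$ is cubic, a constant fraction of them form an induced matching. Set $z$ to activate these edges, and set all other vertex variables to 0. The resulting submatrix is a tensor power of $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$, of rank $2^{\Omega(r)}$.

(b) Use Boolean variables $x_v$ for vertices, $y_e$ for edges, and $z_1,z_2,z_3$. Let $F$ be the indicator of the clauses
$$\neg y_e\vee\neg x_v\quad(v\in e),\qquad\neg y_e\vee z_j\quad(e\in E_j),\qquad\neg z_j\vee\neg z_{j'}\quad(j\ne j').$$
After branching on the three selectors, $F$ is zero or a product of functions on disjoint sets of at most three variables. This gives dynamic size $O(r)$.

Take a cut that is balanced on the $x_v$, and $\Omega(r)$ crossing edges from one $E_j$. For each such edge $e$, the variable $y_e$ is on the opposite side from one of its endpoints. Leave these pairs free, set $z_j=1$, and set every other variable to 0. The submatrix is a tensor power of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, of rank $2^{\Omega(r)}$.

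(c) Give each variable the domain $\{1,\dots,n\}$, and regard its value as a pointer to a variable. Let $f_{ij}=\beta$ if $x_i=j$ and $x_j=i$, and $f_{ij}=1$ otherwise, where $\beta=n!$.

The dynamic ordering follows pointers. If the variable just assigned points to an unassigned variable, that variable comes next. Otherwise the unassigned variable of least index comes next. At most one assigned variable then points into the unassigned set, and it points to the next variable. A node needs to record only the unassigned set, the next variable, and the source of this pointer, if any. The dynamic size is at most $n(n+1)2^n$.

Given a balanced cut, choose sets $A$ and $B$ of $s=\lceil n/3\rceil$ variables on opposite sides. Let all other variables point to themselves. Index the rows by bijections $\sigma:A\to B$, which assign the variables of $A$. Index the columns by bijections $\tau:A\to B$, with $\tau^{-1}$ assigning the variables of $B$. The entry is $\beta^{|\{i:\sigma(i)=\tau(i)\}|}$.

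Diagonal entries equal $\beta^s$, and all other entries are at most $\beta^{s-1}$. Since $\beta\ge s!$, the matrix is strictly diagonally dominant. Its rank is $s!=2^{\Omega(n\log n)}$. $\square$
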